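# Multiclass Online Learning and Adversarial Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic multiclass online learning when the learner sees only a sample of the labels, and the adversary sees which labels were sampled. With full information, the optimal regret is determined by the Littlestone dimension $d$, whatever the label space $\mathcal Y$. We show that sampling restores a dependence on $\mathcal Y$, and that this dependence is doubly logarithmic. Up to one factor of $\log(1/\varepsilon)$, the worst-case number of sampled labels needed for average regret $\varepsilon$ is
$$\frac{d}{\varepsilon^2}+\frac{d\log\log|\mathcal Y|}{\varepsilon}$$
for every $d\ge3$. We also determine the dependence on the sequential graph dimension. Over infinite label spaces, every class of Littlestone dimension at most $2$ is learnable from a bounded sample. In contrast, there is a class of dimension $3$ for which every unsampled label costs one unit of regret.

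Our algorithm keeps a list of candidate labels and repeatedly reduces its size to the square root. The analysis uses two covers of the class: one whose experts guess labels, which the learner runs, and one whose experts copy labels, which replaces uniform convergence.

## 1. Introduction

In many prediction tasks with a large label space, labels are expensive. A deployed classifier may be audited on only a small fraction of its inputs, and those who supply the inputs may notice the audits and react to them.

Two lines of work address this situation. *Label-efficient prediction* (Helmbold and Panizza, 1997; Cesa-Bianchi, Lugosi, and Stoltz, 2005) studies regret under a budget of label queries. *Adversarial sampling* (Ben-Eliezer and Yogev, 2020) asks when a sample represents a stream that adapts to the sampler. Alon et al. (2021) proved that a binary class satisfies the resulting adversarial uniform law of large numbers (AULLN) exactly when it is online learnable. A binary learner can therefore train on a small random sample, and the AULLN extends its guarantee to the whole stream.

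Hanneke, Moran, Raman, Subedi, and Tewari (2023) showed that these two properties come apart in multiclass classification. Agnostic online learnability is characterized by the Littlestone dimension, with no dependence on the number of labels. The AULLN is characterized by the larger *sequential graph dimension*, which can be infinite when the Littlestone dimension is $1$. Ashkezari and Ben-David (2026) later obtained the optimal regret.

Thus a learner who sees every label has no need for the AULLN. But the AULLN is a statement about samples. Does a learner who sees only a sample need it? There is reason to think not, since multiclass PAC learning also succeeds without uniform convergence (Daniely et al., 2015; Brukhim et al., 2022). On the other hand, the experts of Hanneke et al. avoid the label space by copying labels from the stream, and an unsampled label cannot be copied. To our knowledge this question has not been studied. We find that the number of labels does matter, but exponentially less than the uniform convergence bound suggests.

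### 1.1 Setting and Summary of Main Results

Fix an instance space $\mathcal X$, a label space $\mathcal Y$, and a nonempty concept class $\mathbb H\subseteq\mathcal Y^{\mathcal X}$. Each round $t=1,\dots,T$ proceeds as follows.

1. The adversary chooses $(x_t,y_t)$ and reveals $x_t$.
2. The learner, which may be randomized, predicts $\hat y_t$ and decides whether to *query* the round. It sees $y_t$ only if it queries.
3. The adversary is told the prediction and the decision.

The regret of a learner $\mathbb A$ is
$$\mathrm{regret}(\mathbb A,T)=\sup_{\text{adversaries}}\mathbb E\left[\sum_{t=1}^T\mathbb 1[\hat y_t\ne y_t]-\min_{h\in\mathbb H}\sum_{t=1}^T\mathbb 1[h(x_t)\ne y_t]\right].$$
The *label complexity* $k(\mathbb H,\varepsilon)$ is the least $k\ge1$ such that, for every $T\ge k$, some learner making at most $k$ queries has regret at most $\varepsilon T$. We call $\mathbb H$ *label-efficiently learnable* if this is finite for all $\varepsilon>0$. Write $\mathrm L(\mathbb H)$ and $\mathrm{d_{SG}}(\mathbb H)$ for the Littlestone and sequential graph dimensions (Section 2). We ask:

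> Is every class with $\mathrm L(\mathbb H)<\infty$ label-efficiently learnable, and how does its label complexity depend on $|\mathcal Y|$?

Existing results give $k(\mathbb H,\varepsilon)=O(\mathrm{d_{SG}}(\mathbb H)/\varepsilon^2)=O(\mathrm L(\mathbb H)\log|\mathcal Y|/\varepsilon^2)$; see Section 2.1. Let $k^*(d,s,m,\varepsilon)$ be the supremum of $k(\mathbb H,\varepsilon)$ over classes with $\mathrm L(\mathbb H)\le d$, $\mathrm{d_{SG}}(\mathbb H)\le s$, and $|\mathcal Y|\le m$.

**Theorem 1 (Main Result).** *Let $3\le d\le s$ and $m\ge4$, where one of $s,m$ may be infinite, and let $0<\varepsilon\le1/16$. Then*
$$k^*(d,s,m,\varepsilon)=\tilde\Theta\left(\frac d{\varepsilon^2}+\frac{\min\{s,\ d\log\log m\}}{\varepsilon}\right).$$
*The lower bound hides only a universal constant. The upper bound hides a universal constant and one factor $\log(1/\varepsilon)$.*

In particular, for fixed $\varepsilon$ the dependence on $d$, $s$, and $m$ is determined up to constants. When $s$ and $m$ are both unrestricted, learnability breaks down exactly at dimension three.

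**Theorem 2.** *Every class with $\mathrm L(\mathbb H)\le2$ satisfies $k(\mathbb H,\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$. There is a countable class with $\mathrm L(\mathbb H)=3$ for which, for all $T$ and $k$, every learner making at most $k$ queries has $\mathrm{regret}(\mathbb A,T)\ge T-k$.*

The latter class has regret $O(\sqrt T)$ under full information. Yet hiding one percent of the labels makes its regret linear.

The upper bound rests on the following calculation. Suppose the correct label is confined to a list of size $M$. An expert that guesses $d$ labels from such lists starts with log-weight about $-d\ln M$. However, we can afford to raise its log-weight by $\frac14\ln M$ whenever it correctly predicts a label that had less than an $M^{-1/2}$ share of the vote. It therefore recovers after about $d$ such queries, regardless of $M$. This yields a list of size $\sqrt M$, and $\log\log|\mathcal Y|$ repetitions suffice.

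The difficulty is to pass from the queried rounds to all rounds, since uniform convergence over the guessing experts would cost $d\ln M$ again. For this step we use experts that copy the true labels. The learner cannot run them, but the analysis can. The lower bound is a nested secret-sharing scheme in which each query halves the dimension of what remains unknown.

By these theorems, finite $\mathrm{d_{SG}}$ is sufficient for label-efficient learnability but not necessary, while finite $\mathrm L$ is necessary but not sufficient. We leave open the following problem, as well as the $\log(1/\varepsilon)$ gap in Theorem 1.

**Open Problem 1.** *Is there a combinatorial dimension whose finiteness characterizes label-efficient learnability over infinite label spaces?*

## 2. Definitions

Write $[n]=\{1,\dots,n\}$. For a sequence $S$ of examples, $\mathbb H_S$ is the set of concepts consistent with $S$. The sequence is *realizable* if $\mathbb H_S\ne\emptyset$. A set of rounds is realizable if its examples are.

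**Definition 3.** Consider a perfect binary tree with an instance at each internal node and distinct labels on the two edges leaving that node. It is *shattered* if the examples along every root-to-leaf path are realizable. The *Littlestone dimension* $\mathrm L(\mathbb H)$ is the supremum of the depths of shattered trees, with $\mathrm L(\emptyset)=-1$. The *sequential graph dimension* is $\mathrm{d_{SG}}(\mathbb H)=\mathrm L(\mathcal G)$, where
$$\mathcal G=\{(x,y)\mapsto\mathbb 1[h(x)=y]:h\in\mathbb H\}.$$

Pairing each node of a shattered tree with one of its two labels shows that $\mathrm L(\mathbb H)\le\mathrm{d_{SG}}(\mathbb H)$.

### 2.1 Background

For $\mathrm L(\mathbb H)<\infty$, the Standard Optimal Algorithm predicts $\mathrm{SOA}(S,x)=\arg\max_y\mathrm L(\mathbb H_{S,(x,y)})$, with a fixed rule for ties. We use two facts due to Littlestone (1988) and Daniely et al. (2015).

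* If $S$ is realizable and $y\ne\mathrm{SOA}(S,x)$, then $\mathrm L(\mathbb H_{S,(x,y)})<\mathrm L(\mathbb H_S)$. Hence SOA errs at most $\mathrm L(\mathbb H)$ times on a realizable sequence. This remains true if it is run *conservatively*, storing only the examples on which it errs.
* If some deterministic full-information learner errs at most $d$ times on every realizable sequence, then $\mathrm L(\mathbb H)\le d$.

The remaining results in this section are for comparison only. Ashkezari and Ben-David (2026) give a full-information learner with regret $O(\sqrt{\mathrm L(\mathbb H)T})$. If the stream is fixed in advance, running it on a random sample of $O(\mathrm L(\mathbb H)/\varepsilon^2)$ rounds gives regret $\varepsilon T$, because the best concept does not depend on the sample.

Against an adaptive adversary, the best concept does depend on the sample. One can then invoke the AULLN, as Attias, Hanneke, and Ramaswami (2026) do for binary classes. Hanneke et al. (2023) show that it holds with $O(\mathrm{d_{SG}}(\mathbb H)/\varepsilon^2)$ samples, and that $\mathrm{d_{SG}}(\mathbb H)=O(\mathrm L(\mathbb H)\log|\mathcal Y|)$. This gives the bound quoted above. On realizable streams, even adaptive ones, querying at rate $p$ and running SOA gives at most $\mathrm L(\mathbb H)/p$ expected mistakes. So the dependence on $|\mathcal Y|$ requires both adaptivity and the agnostic setting.

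Bounds with separate $1/\varepsilon$ and $1/\varepsilon^2$ terms also arise in multiclass PAC learning (Cohen et al., 2025; Pabbaraju, 2026). Livni and Singla (2026) obtain an analogous bound for online learning with a random preview of a fixed sequence. None of these depends on $|\mathcal Y|$. Under bandit feedback, in contrast to our setting, finite $\mathrm{d_{SG}}$ is necessary (Raman et al., 2024).

## 3. Label-Efficient Learnability of Littlestone Classes

Throughout this section, fix an integer $d\ge\max\{1,\mathrm L(\mathbb H)\}$, an accuracy $\varepsilon\le1/16$, and integers
$$T\ge k\ge d\varepsilon^{-2}\ln(1/\varepsilon).\tag{1}$$
We prove regret bounds of $O(\varepsilon T)$. The label complexity bounds follow by rescaling $\varepsilon$.

Let $p=k/(2T)\le 1/2$, and let $Z_1,\dots,Z_T$ be independent $\mathrm{Bernoulli}(p)$ variables. We analyze a learner that queries whenever $Z_t=1$. The actual learner imitates it through the round $\tau$ of the $k$th query and makes no further queries; we set $\tau=T$ if there is no such round. By Chernoff's bound, $\Pr(\tau<T)\le e^{-k/6}$.

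Let $h^*$ be a best concept in hindsight, and let $R^*=\{t\le\tau:h^*(x_t)=y_t\}$. The actual learner's expected regret is at most
$$\mathbb E|R^*|-\mathbb E\sum_t\mathbb 1[\hat y_t=y_t]+2Te^{-k/6}.\tag{2}$$
We may assume the adversary is deterministic, so all distributions below have finite support. Let $\mathcal F_t$ be the history up to and including the choice of $(x_t,y_t)$. Then $Z_t$ is independent of $\mathcal F_t$.

An *expert* is a sequence $\sigma\in(\mathcal Y\cup\{\bot\})^T$. On round $t$ it predicts
$$g^\sigma_t=\mathrm{SOA}\big(((x_i,\sigma_i))_{i<t,\ \sigma_i\ne\bot},\ x_t\big).$$
Suppose we are given *rates* $a_t\in[0,1/2]$ and *lists* $\Lambda_t\subseteq\mathcal Y$ of size at most $M$, where $M\ge1$ is real. Put $S_t=\sum_{i\le t}a_i$ and $\pi_t=a_td/(d+S_t)$. The associated *prior* $P$ has independent coordinates: $\sigma_t$ equals each element of $\Lambda_t$ with probability $\pi_t/M$, and equals $\bot$ otherwise. Let
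$$c(S)=3d\ln(1+S/d).$$

Experts that guess labels go back to Ben-David, Pál, and Shalev-Shwartz (2009) and Daniely et al. (2015). The next lemma is a version, with variable rates and lists, of the fractional covers of Alon et al. (2021) and of their one-sided form due to Ashkezari and Ben-David (2026).

**Lemma 4.** *Fix a sequence of examples, rates, and lists. Let $R$ be a realizable set of rounds with $y_t\in\Lambda_t$ for all $t\in R$. There is a distribution $Q$ on experts, depending only on the examples, $R$, and $(a_t)_{t\in R}$, such that*
$$\mathbb E_Q\sum_{t\in R}a_t\mathbb 1[g_t^\sigma\ne y_t]\le d,\tag{3}$$
*and every real function $F$ of $\sigma$ satisfies*
$$\mathbb E_QF\le\ln\mathbb E_Pe^F+d\ln M+c(S_T).\tag{4}$$

**Proof.** Generate $\sigma$ in order. If $t\in R$ and $g_t^\sigma\ne y_t$, set $\sigma_t=y_t$ with probability $a_t$. In all other cases set $\sigma_t=\bot$. The stored examples form a realizable sequence on which SOA always errs, so there are at most $d$ of them. Their expected number is the left side of (3).

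We have $\sum_t\pi_t\le d\int_0^{S_T}\frac{du}{d+u}=d\ln(1+S_T/d)$, and $1-\pi_t\ge e^{-2\pi_t}$. Hence, on the support of $Q$,
$$\frac{Q(\sigma)}{P(\sigma)}\le\prod_{t:\sigma_t\ne\bot}\frac{Ma_t}{\pi_t}\cdot\prod_t\frac1{1-\pi_t}\le M^d(1+S_T/d)^{3d}.$$
Now (4) follows from $\mathbb E_QF\le\ln\mathbb E_Qe^F$. ∎

Lemma 4 holds for each outcome of the game separately, so $R$ may be chosen in hindsight. The randomness of the sample enters through a standard mixture supermartingale.

**Lemma 5.** *Suppose $a_t$ and $\Lambda_t$ are determined by $\mathcal F_t$ and $Z_t$. Suppose $r_t(\sigma)\in\{0,1\}$ is determined by $\mathcal F_t$ and $\sigma_{<t}$. If $\lambda>0$ and $\alpha\le1-e^{-\lambda}$, then*
$$\mathbb E\ln\mathbb E_P\exp\Big(\sum_t(\alpha p-\lambda Z_t)r_t(\sigma)\Big)\le0.$$

**Proof.** Let $U_t$ be the inner expectation with the sum stopped at $t$. It involves only the law of $\sigma_{<t}$, which is determined by $\mathcal F_t$. Since $\mathbb Ee^{-\lambda Z_t}\le e^{-\alpha p}$, we get $\mathbb E[U_t\mid\mathcal F_t]\le U_{t-1}$. Thus $\mathbb EU_T\le1$, and Jensen's inequality applies. ∎

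We now describe the basic step of the algorithm. A *list rule of size $M$* computes a list $\Lambda_t$ of at most $M$ labels from $x_1,\dots,x_t$ and the earlier queries. Given such a rule, let $P$ be the prior with these lists and all rates equal to $p$. For parameters $\eta,\beta>0$, define recursively
$$w_t(\sigma)=\exp\Big(\eta\sum_{i<t}Z_ir_i(\sigma)\Big),\qquad \mu_t(y)=\frac{\mathbb E_P\big[w_t(\sigma)\mathbb 1[g_t^\sigma=y]\big]}{\mathbb E_P\,w_t(\sigma)},$$
$$A=\{t:y_t\in\Lambda_t,\ \mu_t(y_t)<\beta\},\qquad r_t(\sigma)=\mathbb 1[t\in A,\ g_t^\sigma=y_t].$$
The learner can compute the *vote* $\mu_t$ before predicting, since it involves only $x_{\le t}$, earlier queried labels, and the law of $\sigma_{<t}$. The idea of rewarding experts only on labels that would otherwise be missed comes from the label-space reduction of Cohen et al. (2025) for i.i.d. data.

**Lemma 6.** *For every $\lambda>0$,*
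$$(1-e^{-\lambda})\big(p\,\mathbb E|A\cap R^*|-d\big)\le\mathbb E\,c(p|A|)+\frac\lambda\eta\Big(d\ln M+c(k)+(e^\eta-1)\,p\,\mathbb E\sum_{t\in A}\mu_t(y_t)\Big).$$

**Proof.** Let $Q$ be given by Lemma 4 for $R=A\cap R^*$ and rates $p$. By (3),
$$p\,\mathbb E_Q\sum_tr_t\ge p|R|-d.\tag{5}$$
On round $t$, the total weight $\mathbb E_Pw_t$ is multiplied by $1+Z_t\mathbb 1[t\in A](e^\eta-1)\mu_t(y_t)$. Apply (4) to $F=\ln w_{T+1}$ and take expectations. Since $pT\le k$, this gives
$$\eta\,\mathbb E\,\mathbb E_Q\sum_tZ_tr_t\le d\ln M+c(k)+(e^\eta-1)\,p\,\mathbb E\sum_{t\in A}\mu_t(y_t).\tag{6}$$

Next consider a second prior $P'$, with rates $p\,\mathbb 1[t\in A]$, lists $\{y_t\}$, and size parameter $1$. The learner does not know $P'$, but its rate and list on round $t$ are determined by $\mathcal F_t$. Its rates equal $p$ on $R$, so (4) holds for $P'$ with the *same* $Q$. By Lemma 5,
$$\mathbb E\,\mathbb E_Q\sum_t\big((1-e^{-\lambda})p-\lambda Z_t\big)r_t\le\mathbb E\,c(p|A|).\tag{7}$$
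Substituting (5) and (6) into (7) proves the lemma. ∎

Because of the second prior, $\ln M$ appears in Lemma 6 only after division by $\eta$. We measure the quality of a list rule by
$$\Delta(\Lambda)=p\,\mathbb E\,|\{t\in R^*:y_t\notin\Lambda_t\}|.$$

**Lemma 7.** *Suppose a list rule has size $M\le8(k/d)^2$ and satisfies $\Delta(\Lambda)=O(\varepsilon k)$ against every adversary. Then some learner making at most $k$ queries has regret $O(\varepsilon T)$.*

**Proof.** Take $\eta=\varepsilon$ and $\beta=2$, so that $A=\{t:y_t\in\Lambda_t\}$. Predict $\hat y_t\sim\mu_t$. The expected number of correct predictions is $G=\mathbb E\sum_t\mu_t(y_t)\le T$.

Apply Lemma 6 with $\lambda=\varepsilon$. Since $1-e^{-\varepsilon}\ge\varepsilon/2$ and $(e^\varepsilon-1)/(1-e^{-\varepsilon})=e^\varepsilon\le1+2\varepsilon$, we obtain
$$p\,(\mathbb E|R^*|-G)\le\Delta(\Lambda)+d+\frac2\varepsilon\big(2c(k)+d\ln M\big)+\varepsilon k.$$
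By (1), $d\ln(k/d)=O(\varepsilon^2k)$, so the right side is $O(\varepsilon k)$. Divide by $p$ and use (2). ∎

**Theorem 8.** *If $|\mathcal Y|\le m$ with $m\ge 4$, and $\ell=\log_2\log_2m$, then*
$$k(\mathbb H,\varepsilon)=O\left(\Big(\frac d{\varepsilon^2}+\frac{d\ell}\varepsilon\Big)\log\frac1\varepsilon\right).$$

**Proof.** Let $M_j=m^{2^{-j}}$, and let $J\ge0$ be least with $M_J\le\varepsilon^{-4}$. Since $\varepsilon^{-4}\ge4$, we have $J\le\ell$.

Start with $\Lambda_t^0=\mathcal Y$. Given $\Lambda^j$ of size $M_j$, run the basic step with $\eta=\frac14\ln M_j$ and $\beta=M_j^{-1/2}$. Denote its vote by $\mu_t^j$ and its set $A$ by $A_j$. Define
$$\Lambda_t^{j+1}=\{y\in\Lambda_t^j:\mu_t^j(y)\ge M_j^{-1/2}\}.$$
This is a list rule of size $\sqrt{M_j}=M_{j+1}$. All levels run simultaneously on the same queries.

We have $A_j=\{t:y_t\in\Lambda_t^j\setminus\Lambda_t^{j+1}\}$. Thus $A_0,\dots,A_{J-1}$ partition the rounds with $y_t\notin\Lambda_t^J$. For $t\in A_j$ we have $(e^\eta-1)\mu_t^j(y_t)\le M_j^{-1/4}\le\varepsilon$. Lemma 6 with $\lambda=1$ therefore gives
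$$p\,\mathbb E|A_j\cap R^*|\le9d+2\,\mathbb E\,c(p|A_j|)+\frac8{\ln M_j}\big(c(k)+\varepsilon k\big).$$

The numbers $\ln M_j$ halve at each level and exceed $4\ln16>8$ for $j<J$. Hence $\sum_{j<J}8/\ln M_j\le2$. Also, $c$ is concave and $\sum_jp|A_j|\le k$. Summing over $j$, and using that $J\ln(1+k/(dJ))$ increases with $J$, we get
$$\Delta(\Lambda^J)\le9d\ell+6d\ell\ln\Big(1+\frac k{d\ell}\Big)+2c(k)+2\varepsilon k.$$
This is $O(\varepsilon k)$ if (1) holds and $k\ge d\ell\varepsilon^{-1}\ln(1/\varepsilon)$. Since $M_J\le\varepsilon^{-4}\le(k/d)^2$, Lemma 7 applies. ∎

### 3.1 Infinite Label Spaces

For infinite $\mathcal Y$, the first list must be built from the sample. We give two conditions under which this is possible.

**Theorem 9.** *If $\mathrm{d_{SG}}(\mathbb H)\le s$ with $s\ge d$, then*
$$k(\mathbb H,\varepsilon)=O\left(\Big(\frac d{\varepsilon^2}+\frac s\varepsilon\Big)\log\frac1\varepsilon\right).$$

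**Proof.** We run the experts of Hanneke et al. (2023) on the sample. For $I\subseteq[k]$ with $|I|\le d$, expert $I$ applies SOA to the past queried examples whose positions in the sample belong to $I$. All weights start at $1$. Let $\Lambda_t$ consist of the labels predicted by at least an $\varepsilon$ fraction of the weight, so $|\Lambda_t|\le1/\varepsilon$. When a queried label is outside $\Lambda_t$, double the weights of the experts that predicted it.

Let $A=\{t\le\tau:y_t\notin\Lambda_t\}$, and let $N$ be the number of queried rounds in $A\cap R^*$. One expert coincides with conservative SOA on the queried rounds of $R^*$. After round $\tau$ its weight is at least $2^{N-d}$, while the total weight is at most $(ek/d)^d(1+\varepsilon)^k$. Hence
$$N\le d+d\log_2(ek/d)+2\varepsilon k=O(\varepsilon k).$$

To pass to all rounds, apply Lemma 4 to the binary class $\mathcal G$, with $s$ in place of $d$. The instances are $(x_t,y_t)$, the labels are $\chi_t=\mathbb 1[h^*(x_t)=y_t]$, and $R=[T]$. Use lists $\{0,1\}$ and rates $a_t=\max\{p,Z_t/2\}$, so that $\mathbb ES_T\le k$. Let
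$$F(\sigma)=\sum_{t\in A}(p/2-Z_t)\,g_t^\sigma.$$
Replacing $g_t^\sigma$ by $\chi_t$ turns this sum into $\frac p2|A\cap R^*|-N$. Since $|p/2-Z_t|\le2a_t$, inequality (3) gives $\mathbb E_QF\ge\frac p2|A\cap R^*|-N-2s$.

The prior does not depend on the labels $\chi_t$, so Lemma 5 applies with $\lambda=1$ and $\alpha=1/2$. Together with (4) and Jensen's inequality, it yields
$$\tfrac12\Delta(\Lambda)\le\mathbb EN+3s+3s\ln(1+k/s).$$
This is $O(\varepsilon k)$ if also $k\ge s\varepsilon^{-1}\ln(1/\varepsilon)$. Lemma 7 completes the proof. ∎

Theorems 8 and 9 prove the upper bound in Theorem 1. In dimension two no further assumption is needed, because the learner can use the sample to recover labels it did not query.

**Theorem 10.** *If $\mathrm L(\mathbb H)\le2$, then $k(\mathbb H,\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$.*

**Proof.** Take $d=2$. Write $z_t=(x_t,y_t)$ and $f_z=\mathrm{SOA}(z,\cdot)$. On a round $t\le\tau$, each pair $(i,j)$ of earlier rounds with $j$ queried *proposes* the label $f_{(x_i,\,f_{z_j}(x_i))}(x_t)$. Let $\Lambda_t$ consist of

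* the labels $\mathrm{SOA}(S,x_t)$, for all subsequences $S$ of at most two past queried examples, and
* the labels proposed by at least $1/p$ pairs.

Then $|\Lambda_t|\le k^2+kTp\le2k^2$. Set $\Lambda_t=\emptyset$ for $t>\tau$. Let $R=\{t\in R^*:y_t\notin\Lambda_t\}$. By Lemma 7, it suffices to show that $p\,\mathbb E|R|=O(\log k)$.

Call rounds $i,t$ *adjacent* if $\mathbb H_{z_i}$, $\mathbb H_{z_t}$, and $\mathbb H_{z_i,z_t}$ all have Littlestone dimension $1$. In this case $f_{z_i}(x_t)=y_t$ and $f_{z_t}(x_i)=y_i$. Say that $i$ is *recovered at $t$* if some queried round $j$ with $i<j<t$ is adjacent to $i$. We make three observations.

(a) If $i$ is recovered at $t$ and adjacent to $t$, then $(i,j)$ proposes $y_t$. So for each $t\in R$ there are fewer than $1/p$ such rounds $i$.

(b) Let $G_i$ count the rounds $t>i$ adjacent to $i$ at which $i$ is not recovered. All but possibly the last of these are unqueried. Hence $\Pr(G_i\ge g)\le2e^{-pg}$.

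(c) If $i<t$ and $\mathbb H_{z_i,z_t}=\{h\}$, let $G_{i,t}$ count the rounds $j\in(t,\tau]$ with $h(x_j)=y_j\notin\Lambda_j$. Otherwise let $G_{i,t}=0$. At most two of these rounds are queried, because the list contains the prediction of conservative SOA run on the queried examples that agree with $h$. Whether $j$ is counted is determined by $\mathcal F_j$. So, for integers $g\ge1$,
$$\Pr(G_{i,t}\ge g)\le\Pr(\mathrm{Bin}(g,p)\le2)\le e^{2-pg/2}.$$

Let $n=\lceil2/p\rceil$ and $g=\lceil24\ln(k)/p\rceil\ge4n$. Suppose $|R|\ge n+2g$. Consider the $ng$ pairs $(i,t)$ with $i$ among the first $n$ rounds of $R$ and $t$ among the next $g$. By (a), one of the following holds.

* At least $ng/4$ pairs are adjacent with $i$ not recovered at $t$. Each $i$ lies in only $g$ pairs, so at least $n/8$ rounds $i$ have $G_i\ge g/8$.
* At least $ng/4\ge n^2$ pairs are not adjacent. Every $t\in R$ has $y_t\ne\mathrm{SOA}(\emptyset,x_t)$, and hence $\mathrm L(\mathbb H_{z_t})\le1$. So each such pair has $\mathbb H_{z_i,z_t}=\{h^*\}$. The last $g$ rounds of $R$ then show that $G_{i,t}\ge g$.

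By Markov's inequality and $T/n\le k/4$,
$$\Pr(|R|\ge n+2g)\le\frac{8T}n\cdot2e^{-pg/8}+\frac{T^2}{n^2}\,e^{2-pg/2}=O(k^{-2}).$$
Thus $p\,\mathbb E|R|\le p(n+2g)+O(1/k)=O(\log k)$. ∎

## 4. Online Learnability Versus Label-Efficient Learnability

We now construct classes in which any two unqueried labels determine a secret, while all the queried labels together do not. The construction nests a two-out-of-many secret-sharing scheme (Shamir, 1979) along a tree. As in the example of Daniely et al. (2015) used by Hanneke et al. (2023), a concept outputs its own name on part of the domain.

**Example 1.** Let $\mathbb F$ be a finite field of order $q\ge3$, let $D\ge1$, and let $V=(\mathbb F^2)^{\otimes D}$. For $a\in\mathbb F$, let $U_a$ be the line spanned by $(1,a)$. For a string $u\in\mathbb F^i$ with $0\le i\le D$, define
$$W_u=U_{u_1}\otimes\cdots\otimes U_{u_i}\otimes(\mathbb F^2)^{\otimes(D-i)}.$$
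View strings as nodes of a tree. These subspaces have two properties.

* If $x$ is a child of $u$, then $W_x$ is a subspace of $W_u$ of half the dimension. In particular, its index is at least $q$.
* If neither of $x,x'$ is a prefix of the other, then $W_x\cap W_{x'}=\{0\}$. This is because $\mathbb F^2=U_a\oplus U_{a'}$ for $a\ne a'$.

Let $\mathcal X=\mathbb F^1\cup\dots\cup\mathbb F^D$. Say that $x$ *branches off* a leaf $v\in\mathbb F^D$ if its parent is a prefix of $v$ but $x$ is not. The class $\mathbb H_{q,D}$ consists of the concepts
$$h_{\theta,v}(x)=\begin{cases}\theta+W_x&\text{if $x$ branches off $v$,}\\(\theta,v)&\text{otherwise,}\end{cases}\qquad\theta\in V,\ v\in\mathbb F^D.$$
We encode each coset by a fixed representative in $V$, and call $(\theta,v)$ a *name*. We also include $q$ *junk* labels that no concept uses. Thus
$$|\mathcal Y|\le q^{2^D}+q^{2^D+D}+q\le q^{2^{D+1}}.\tag{8}$$

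**Lemma 11.** *$\mathrm L(\mathbb H_{q,D})\le3$ and $\mathrm{d_{SG}}(\mathbb H_{q,D})\le D+3$.*

**Proof.** Of two distinct nodes branching off $v$, neither is a prefix of the other. So the values of $h_{\theta,v}$ at any two distinct instances determine $\theta$.

A learner that memorizes labels therefore knows $\theta$ after at most two mistakes. It then predicts $\theta+W_x$. A further mistake reveals the name, after which it never errs. This proves the first bound.

For the second, we give a learner for $\mathcal G$. Until it knows $\theta$, it predicts $1$ only on pairs already seen to have value $1$. This costs at most two mistakes. It then maintains a prefix $u$ of $v$, initially empty. It predicts $1$ on $(x,y)$ exactly when $y=\theta+W_x$, the parent of $x$ is a prefix of $u$, and $x$ is not.

A false positive shows that $x$ is a prefix of $v$ longer than $u$. A false negative either reveals the name or shows that the parent of $x$ is such a prefix. Since $u$ can grow at most $D$ times, there are at most $D+3$ mistakes in all. ∎

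Consider the following adversary for $n<q$ rounds, with a parameter $\gamma\in(0,1]$. It fixes distinct nonzero $\xi_1,\dots,\xi_n\in\mathbb F$, draws $\theta\in V$ uniformly, and maintains a string $u$, initially empty.

* While $|u|<D$, it presents the child $x_t=(u,\xi_t)$. Independently with probability $\gamma$, the round is *genuine* and $y_t=\theta+W_{x_t}$. Otherwise $y_t$ is a uniform junk label.
* If a genuine round is queried, it replaces $u$ by $x_t$.
* Once $|u|=D$, it presents $u$ with uniform junk labels.

**Lemma 12.** *Suppose a learner makes $\kappa$ queries in expectation against this adversary. Each of its predictions is correct with probability at most $1/q$. Moreover, some concept is correct on all unqueried genuine rounds, and their expected number is at least $\gamma(n-\kappa-n\gamma\kappa/D)$.*

**Proof.** Condition on all randomness other than $\theta$, and let $u$ be the string at the start of round $t$. Every coset seen so far belongs to a prefix of $u$. Adding an element of $W_u$ to $\theta$ therefore leaves the learner's view unchanged. Given this view, $\theta$ is uniform on a union of cosets of $W_u$, and each of them splits into at least $q$ cosets of $W_{x_t}$. So a genuine label is predicted with probability at most $1/q$. A junk label is uniform and independent of the view, so the same bound holds for it.

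Let $v$ be the final string $u$, padded with zeros. The instance of every unqueried genuine round branches off $v$, so $h_{\theta,v}$ is correct on that round.

The learner's decision to query is independent of the coin for that round. Hence the final $u$ has expected length at most $\gamma\kappa$, and has length $D$ with probability at most $\gamma\kappa/D$. The expected number of unqueried rounds with $|u|<D$ is then at least $n-\kappa-n\gamma\kappa/D$. Each is genuine with probability $\gamma$. ∎

**Theorem 13.** *There is a countable class with $\mathrm L(\mathbb H)\le3$ for which every learner making at most $k$ queries has $\mathrm{regret}(\mathbb A,T)\ge T-k$.*

**Proof.** Take the union of the classes $\mathbb H_{q,D}$, on disjoint instance and label spaces. Let each concept output its name outside its own domain. The three-mistake learner of Lemma 11 still works. Lemma 12 with $n=T$ and $\gamma=1$ gives regret at least $T-k-Tk/D-T/q$. Let $q,D\to\infty$. ∎

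By Theorem 10, this class has dimension exactly $3$. This completes the proof of Theorem 2.

The same example defeats the stronger samplers allowed in the AULLN, which see $y_t$ before deciding whether to keep it. Suppose that, after the game, some rule tries to label the stream from the sample and all the instances. Take $\gamma=1$ and $D>T$. For each fixed set of sampled rounds, the instances are fixed, and the sample reveals only $\theta+W_u$ for the final $u$. Every unsampled $x_t$ satisfies $W_u\not\subseteq W_{x_t}$, so its label is guessed with probability at most $1/q$. By a union bound over the possible samples, the rule gets *every* unsampled label wrong with probability at least $1-T2^T/q$. Yet one concept gets them all right.

### 4.1 Finite Label Spaces

By (8), trees of depth about $\log\log m$ fit within $m$ labels. This gives the lower bound in Theorem 1.

**Theorem 14.** *Under the assumptions of Theorem 1,*
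$$k^*(d,s,m,\varepsilon)=\Omega\left(\frac d{\varepsilon^2}+\frac{\min\{s,\ d\log_2\log_2m\}}\varepsilon\right).$$

**Proof.** The first term follows from the usual biased-coin argument (cf. Cesa-Bianchi et al., 2005). Take $\mathbb H=\{0,1\}^{[d]}$, for which both dimensions equal $d$. Let $\delta=4\varepsilon$, $k\le d/(32\delta^2)$, and $T=dk$. Draw $\omega\in\{\pm1\}^d$ uniformly. Present each $i\in[d]$ for $k$ rounds, with independent $\mathrm{Bernoulli}(1/2+\delta\omega_i)$ labels.

Flipping $\omega_i$ changes the law of the learner's view by a KL divergence of at most $16\delta^2$ times the expected number of queries at $i$. By the inequalities of Pinsker and Jensen, the total variation distance, averaged over $i$ and $\omega$, is at most $\sqrt{8\delta^2k/d}\le1/2$. So the learner predicts the less likely label on at least $T/4$ rounds in expectation, at an expected excess loss of $2\delta$ each. Its regret is at least $2\varepsilon T$. Hence $k^*=\Omega(d/\varepsilon^2)$.

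For the second term, let $\rho=\min\{s/d,\log_2\log_2m\}$. If $\rho\le1/\varepsilon$, the first term dominates, so assume $\rho>1/\varepsilon\ge16$. Let $D=\lfloor\rho/2\rfloor$ and $b=\lfloor d/3\rfloor$. Let $q$ be a power of two with $D/\varepsilon<q\le2D/\varepsilon\le\rho^2$.

Let $\mathbb H$ be the product of $b$ copies of $\mathbb H_{q,D}$, on disjoint domains and with a common label space. The mistake bounds in Lemma 11 add over the copies, so
$$\mathrm L(\mathbb H)\le3b\le d,\qquad\mathrm{d_{SG}}(\mathbb H)\le b(D+3)\le s.$$
By (8),
$$\log_2|\mathcal Y|\le2^{\rho/2}\cdot4\log_2\rho\le2^\rho\le\log_2m.$$

Play an independent adversary from Lemma 12 on each copy in turn, with $n=q-1$ and $\gamma=4\varepsilon$. The horizon is $T=bn\ge bD/(2\varepsilon)$. Suppose $k\le bD/(16\varepsilon)$, so in particular $k\le T/8$. The expected numbers of queries in the copies sum to at most $k$. Summing Lemma 12 over the copies gives
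$$\mathrm{regret}(\mathbb A,T)\ge\gamma T\Big(1-\frac kT-\frac{\gamma k}{bD}\Big)-\frac Tq\ge4\varepsilon T\Big(1-\frac18-\frac14\Big)-\varepsilon T>\varepsilon T.$$
Therefore $k(\mathbb H,\varepsilon)>bD/(16\varepsilon)=\Omega(d\rho/\varepsilon)$. ∎

## References

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

I. Attias, S. Hanneke, and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

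N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.

S. Hanneke, S. Moran, V. Raman, U. Subedi, and A. Tewari. Multiclass online learning and uniform convergence. *COLT*, 2023.

D. Helmbold and S. Panizza. Some label efficient learning results. *COLT*, 1997.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

R. Livni and S. Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

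A. Raman, V. Raman, U. Subedi, I. Mehalel, and A. Tewari. Multiclass online learnability under bandit feedback. *ALT*, 2024.

A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
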